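# Exponentially Sure Parity Objectives with Guarantees in Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthon, Randour and Raskin showed how to decide whether a controller for a Markov decision process can ensure one parity objective on all plays and another with probability one. Under partial observation this problem is undecidable, even without the first objective. We show that decidability returns, for all finite partially observable Markov decision processes (POMDPs) and with no bound on memory, if the second objective must withstand small errors in the stochastic model.

Call an objective *exponentially sure* if every play that violates it triggers infinitely many finite-horizon events from a sequence whose probabilities decay exponentially. We prove that deciding whether some strategy ensures one parity objective surely and another exponentially surely is EXPTIME-complete. Such a strategy exists if and only if some strategy ensures the first objective surely, and the second almost surely under every perturbation of its law on plays that has a subexponential likelihood ratio. Under full observation, the problem coincides with that of Berthon, Randour and Raskin.

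The proof rests on a result of independent interest. Given a finite POMDP and a target, one can decide in exponential time whether the least probability of missing the target within $t$ steps decays exponentially in $t$. Whether this probability tends to zero is known to be undecidable.

## 1 Introduction

**Beyond worst-case synthesis.** A stochastic model of an environment rarely deserves complete trust. Beyond worst-case synthesis, due to Bruyère et al. [6], therefore asks for a controller that meets a hard requirement on every play and also performs well against the model. Berthon, Randour and Raskin [5] treated the case of two parity objectives in a Markov decision process (MDP). They showed that ensuring $p_1$ surely and $p_2$ almost surely is decidable in $\mathsf{NP}\cap\mathsf{coNP}$, although infinite memory may be needed. Their strategies run experiments of growing length whose failure probabilities decrease geometrically.

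**Partial observation.** These results assume that the controller sees the state. In POMDPs, sure parity objectives remain decidable [10], but almost-sure ones do not [1]. It is also undecidable whether a target can be reached with probability arbitrarily close to one, which is the *value 1 problem* [19]. The usual remedies restrict the model or require finite memory. The second remedy excludes the very strategies found in [5].

**Exponentially sure objectives.** We keep all finite POMDPs and all strategies, and strengthen the probabilistic requirement in the direction that motivated the framework. We ask that $p_2$ hold almost surely even if the model is only asymptotically accurate, for instance if the environment departs from the model's probabilities on a sparse set of steps. The existence of such a strategy turns out to be equivalent to a speed requirement: violations of $p_2$ must be confined to plays that are exponentially unlikely infinitely often.

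**Example 1.** A device is in a hidden state, *good* or *bad*, and starts in *bad*. The action *reset* draws a new state uniformly and reveals nothing. The action *test* keeps the state and returns $+$ with probability $2/3$ in *good* and $1/3$ in *bad*, and $-$ otherwise. The objective is to stay in *good* from some point on.

The controller can reset, test until it has seen more $-$ than $+$, and then start again. Each attempt lasts forever with probability $1/4$, and the length of a failed attempt has an exponential tail. Hence the probability of being in *bad* at time $t$ is exponentially small, and the objective is exponentially sure.

No finite-memory strategy wins almost surely. Such a strategy would reach a memory state from which it never resets, and the observations leading there are also possible when the device is *bad*. Moreover, if *test* is a fair coin in both states, no strategy wins almost surely: the device is then *bad* with probability at least $1/2$ at every time. An algorithm must therefore handle both infinite memory and the numerical values of the probabilities.

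**Outline and contributions.** All models are finite, have rational probabilities, and have no adversarial player. Section 2 gives the definitions.

Section 3 solves the value 1 problem at exponential speed (Theorem 14). The least probability of failing within $t$ steps is either $O(\rho^t)$ for some $\rho<1$, or at least $e^{-o(t)}$. We decide which case holds in exponential time, by a recursion that reduces each instance to hypothesis tests with a finer partition of the hidden states.

Section 4 proves the main result (Theorem 16). Deciding whether $p_1$ can be ensured surely and $p_2$ exponentially surely is EXPTIME-complete, as is the sure problem alone. A strategy exists exactly when one exists that ensures $p_1$ surely and tolerates all subexponential perturbations for $p_2$. In that case a pure strategy even tolerates perturbations of some positive exponential rate. For randomized strategies, our perturbations may also bias the controller's coins.

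Section 5 shows that the new requirement costs nothing in two classical settings: finite-memory strategies, and the fully observable problem of [5].

**Additional related work.** The results of [5] have been extended to stochastic games [11, 14], Boolean combinations [3] and several reachability thresholds [4], always under full observation. In POMDPs, almost-sure parity is EXPTIME-complete for finite-memory strategies [8]. Carayol and Serre [7] obtain decidability by replacing probability with cardinality or topological size. These notions depend only on which transitions are possible, so they cannot separate the two variants of Example 1. Other positive results concern subclasses: leaktight automata [18], multiple-environment MDPs [23], revealing POMDPs [2] and posterior-deterministic POMDPs [17].

The closest work to Section 3 is Fijalkow's study of convergence speeds [16]. It shows that the Markov monoid algorithm detects exactly the value 1 witnesses of a certain polynomial shape, for probabilistic automata, which have no observations. We constrain the error as a function of time and allow arbitrary observations and strategies.

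Several ingredients have earlier sources. Our *confusions* are a controlled version of the trace-equivalent distributions used to distinguish hidden Markov chains [12, 21], and we compute them by Tzeng's method [24]. Guessing, verifying and restarting is a classical scheme in sequential testing and feedback coding [13, 25]. Definition 2 is modelled on the covers that bound Hausdorff dimension, and rounds of growing length come from [5].

## 2 Preliminaries

### 2.1 Core concepts

**POMDPs.** A POMDP is a tuple $(S,A,O,\delta,s_0)$ with finite sets of states, actions and observations, and an initial state $s_0$. Each $\delta(s,a)$ is a rational distribution on $O\times S$. A *play* is a sequence $\pi=s_0a_1o_1s_1a_2o_2s_2\dots$, and $\pi_t$ is its prefix of $t$ steps. The controller sees only the *word* $a_1o_1a_2o_2\dots$.

**Strategies.** A *strategy* $\lambda$ maps finite words to distributions on $A$. It is *pure* if it never randomizes, and *finite-memory* if it is computed by a finite machine with deterministic updates. It induces a measure $\mathbb P^\lambda$ on plays. A play is *consistent* with $\lambda$ if all its prefixes have positive probability.

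**Objectives.** A play satisfies a priority function $p\colon S\to\{1,\dots,d\}$, where $d\le|S|+1$, if the largest priority seen infinitely often is even. A strategy satisfies $\mathsf S(p)$ if all consistent plays satisfy $p$, and $\mathsf{AS}(p)$ if $\mathbb P^\lambda[p]=1$.

**Vectors.** Unless stated otherwise, vectors are nonnegative rows indexed by states. We write $\|v\|$ for the total mass of $v$, $v(B)$ for its mass on $B$, and $1_B$ for the indicator of $B$. The least entry of $v$ on $B$ is $\min_Bv$, with $\min_\emptyset v=\infty$.

### 2.2 Technical tools

We use three classical results.

- **(T1)** A nondeterministic Büchi automaton with $N$ states can be turned into a deterministic parity automaton for its complement, with $2^{O(N\log N)}$ states and $O(N)$ priorities. The time needed is polynomial in this size and in the alphabet [22].
- **(T2)** Finite parity games are positionally determined. With state set $Q$ and $d$ priorities, the winning region is a nested fixed point, computed with $(|Q|+1)^{O(d)}$ evaluations of the controllable predecessor operator [15].
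- **(T3)** A Borel relation between standard Borel spaces has a universally measurable selection on its domain (Jankov–von Neumann; see [20]).

### 2.3 The exponentially sure framework

**Definition 2.** A strategy $\lambda$ satisfies $\mathsf{ES}(p)$ if there are $\rho<1$ and sets $E_t$ of prefixes of $t$ steps, called *alarms*, such that:

- $\mathbb P^\lambda[E_t]=O(\rho^t)$;
- every consistent play $\pi$ that violates $p$ has $\pi_t\in E_t$ for infinitely many $t$.

**Definition 3.** A *perturbation* of $\mathbb P^\lambda$ is a probability measure $\widetilde{\mathbb P}$ on the plays consistent with $\lambda$. It has *rate at most* $r$ if, $\widetilde{\mathbb P}$-almost surely,
$$\limsup_{t\to\infty}\ \frac1t\log\frac{\widetilde{\mathbb P}[\pi_t]}{\mathbb P^\lambda[\pi_t]}\le r .$$
The strategy $\lambda$ *tolerates rate* $r$ for $p$ if $\widetilde{\mathbb P}[p]=1$ for all such perturbations.

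For a pure strategy, a perturbation is an environment that sees the whole prefix and chooses its own distribution on the support of $\delta(s,a)$. Let $c$ be the least positive transition probability. Suppose the environment multiplies probabilities by at most $e^\varepsilon$, except on a set of steps of upper density at most $\varepsilon$. Then its rate is at most $\varepsilon(1+\log(1/c))$. At rate $\log(1/c)$ it can force any consistent play, so tolerance becomes sure satisfaction.

**Lemma 4.** *If $\lambda$ satisfies $\mathsf{ES}(p)$, then it tolerates some rate $r>0$ for $p$. In particular it satisfies $\mathsf{AS}(p)$.*

*Proof.* Choose $r>0$ with $e^{2r}\rho<1$, and let $\widetilde{\mathbb P}$ have rate at most $r$. The prefixes in $E_t$ whose likelihood ratio is at most $e^{2rt}$ have $\widetilde{\mathbb P}$-probability $O((e^{2r}\rho)^t)$. Almost every play eventually obeys this bound on the ratio. By Borel–Cantelli, it raises finitely many alarms and so satisfies $p$. ∎

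## 3 Reachability with exponentially small error

**Overview.** We consider a controller that must stop within $t$ steps and wants to stop in a target set. To allow a recursion, we solve a more general problem in which the hidden states are divided into *cells* that never exchange mass.

The controller makes progress in two ways. It may tell cells apart statistically, which is a matter of linear algebra. Otherwise it guesses a set containing the current state and tests the guess, as in Example 1. Designing this test is a problem of the same kind with more cells. There cannot be more nonempty cells than states, so the recursion ends.

### 3.1 Systems and goals

**Systems.** A *system* $\mathcal S$ has a set $S$ of $n\ge1$ hidden states, finitely many visible *locations*, and a finite nonempty set $O$ of observations.

- Each location $m$ has a finite, possibly empty, set of *proper actions*. For a proper action $a$ and $o\in O$, there are a successor location $m\cdot ao$ and a nonnegative rational $S\times S$ matrix $M_{m,ao}$. The rows of $\sum_oM_{m,ao}$ sum to at most 1.
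- Each location also has the action *idle*, which has one observation, keeps the location, and has the identity matrix.
- Each location partitions $S$ into possibly empty *cells* $C_i(m)$, indexed by a common finite set. If $s\in C_i(m)$ and $M_{m,ao}(s,s')>0$, then $s'\in C_i(m\cdot ao)$.

The *rank* of $\mathcal S$ is the least number of nonempty cells at a location that has a proper action. It is $n+1$ if there is no such location. Let $c\le1$ be the least positive entry of the matrices.

For a word $y$ played from $m$, let $m\cdot y$ be the location reached and $M_y$ the product of the matrices. Put $B\cdot y=\operatorname{supp}(1_BM_y)$, so that $1_BM_y\ge c^{|y|}1_{B\cdot y}$. A *position* is a pair $x=(m,B)$ with $B\subseteq S$, and $x\cdot y=(m\cdot y,B\cdot y)$.

A *policy* selects an action after each word. We write $Y_t$ for the set of words of length $t$ that follow it, including words of mass zero. For a prefix-free set $Y$ of words following a policy, $\sum_{y\in Y}\|vM_y\|\le\|v\|$.

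**Goals.** A *goal* $W$ is a set of positions such that $(m,B)\in W$ and $B'\subseteq B$ imply $(m,B')\in W$. It may contain no position at some locations.

A *plan* of length $t$ from $m$ is a policy together with a *guess* $G_y$ for each $y\in Y_t$, where $(m\cdot y,G_y)\in W$. Its *error* on $v$ is $\sum_{y\in Y_t}(vM_y)(S\setminus G_y)$. Let $e^W_t(m,v)$ be the least error, or $\infty$ if there is no plan. Because of *idle*, it is nonincreasing in $t$.

A position $(m,B)$ is *fast* for $W$ if $e_t^W(m,1_B)=O(\rho^t)$ for some $\rho<1$. It is *slow* if, for every $\kappa<1$, we have $e^W_t(m,1_B)\ge\kappa^t$ for all large $t$. Let $\mathrm{Fast}(W)$ be the set of fast positions.

The *level* of $v$ at location $m$ is
$$\varphi^W(v)=\max\{\min\nolimits_Bv:(m,B)\notin W\},\qquad\max\emptyset=0 .$$
It is monotone and homogeneous in $v$. We omit $W$ when it is clear. Call $W$ *step-closed* if $x\in W$ whenever some action $a$ has $x\cdot ao\in W$ for all its observations $o$.

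**Lemma 5.**

1. *Every plan has error at least $\sum_{y\in Y_t}\varphi(vM_y)$. Every policy has $\sum_{y\in Y_t}\varphi(vM_y)\ge e_t(m,v)/n$.*
2. *$\mathrm{Fast}(W)$ is a goal containing $W$, and $\mathrm{Fast}(\mathrm{Fast}(W))=\mathrm{Fast}(W)$.*
3. *If $W$ is step-closed, then $\sum_o\varphi(vM_{ao})\ge c\,\varphi(v)$ for every action $a$.*

*Proof.* (1) A legal guess contains no set $B$ with $(m,B)\notin W$, so it costs at least $\varphi(v)$. If $\varphi(v)$ is finite, the guess $\{s:v(s)>\varphi(v)\}$ is legal and costs at most $n\varphi(v)$.

(2) The first assertion is immediate. For the second, run a plan of length $t$ for $\mathrm{Fast}(W)$. After a guess $G$, run an optimal plan of length $t$ for $W$ and $1_G$. The mass reaching the guesses is at most $n$, so the total error is exponentially small.

(3) Let $B$ attain $\varphi(v)$. Some successor of $(m,B)$ under $a$ is outside $W$, and its states have weight at least $c\min_Bv$. ∎

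Call $(m,B)$ *steady* if a single policy keeps $\sum_{y\in Y_t}\varphi(1_BM_y)\le c_0\rho^t$ for all $t\ge0$, for some constants $c_0$ and $\rho<1$. Unlike a plan, this policy does not know when it will have to stop.

**Lemma 6.** *If $W$ is step-closed and contains all steady positions, then every position outside $W$ is slow.*

*Proof.* Fix $\kappa<1$. From a position $(m,B)\notin W$, every policy has some $s\ge1$ with $\sum_{y\in Y_s}\varphi(1_BM_y)\ge\kappa^s$. Otherwise the position would be steady, since Lemma 5(3) makes the level finite at time 0 too. By König's lemma, one can take $s\le L$ for an $L$ independent of the position and the policy.

We claim that, for all locations, vectors, policies and $t$,
$$\sum_{y\in Y_t}\varphi(vM_y)\ge c^L\kappa^t\varphi(v).$$
If $t\le L$ or $\varphi(v)=\infty$, use Lemma 5(3). If $\varphi(v)=0$ there is nothing to prove. Otherwise $v\ge\varphi(v)1_B$ for some $(m,B)\notin W$. Cut the policy at the time $s\le L$ given above and apply induction to the remaining $t-s$ steps.

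Outside $W$ we have $\varphi(1_B)\ge1$. So Lemma 5(1) gives $e_t(m,1_B)\ge c^L\kappa^t$, and $\kappa$ was arbitrary. ∎

### 3.2 Certificates

Fix a step-closed goal $W$ and a set $I$ of $k\ge1$ cell indices. A position $(m,B)\notin W$ is *$I$-admissible* if
$$B\subseteq\bigcup_{i\in I}C_i(m)\qquad\text{and}\qquad(m,B\setminus C_i(m))\in W\ \text{ for all }i\in I .$$
Thus ruling out any one of these cells achieves the goal.

Let $X$ be a set of $I$-admissible positions. An action is *allowed* at $x\in X$ if all its successors lie in $X\cup W$. At positions of $W$, only *idle* is allowed. A word or policy is allowed if all its actions are.

For $v$ supported in $B$, let $v_i$ be its restriction to $C_i(m)$. Since cells are preserved, $(vM_y)_i=v_iM_y$. Call $v$ *normalized* if $\|v_i\|=1$ for all $i\in I$.

**Definition 7.** A normalized vector $\mu$ is a *confusion* at $x\in X$ if the following holds for every allowed policy and every $t$. The $k$ maps $y\mapsto\|\mu_iM_y\|$, for $i\in I$, are one and the same probability distribution on $\{y\in Y_t:x\cdot y\in X\}$. Let $Z_x$ be the set of confusions at $x$.

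Equivalently, for all $i,j\in I$, all allowed $y$ with $x\cdot y\in X$, and all $a$ allowed at $x\cdot y$,
$$\|\mu_iM_y\|=\|\mu_jM_y\|\qquad\text{and}\qquad\sum_{o\,:\,x\cdot yao\in X}\|\mu M_{yao}\|=\|\mu M_y\| .\tag{1}$$
So $Z_x$ is a compact polytope. Also, for such $y$, if $\mu\in Z_x$ and $q=\|\mu_iM_y\|>0$, then $\mu M_y/q\in Z_{x\cdot y}$.

A *hypothesis* on $X$ is a pair $(x,R)$ with $x=(m,B)\in X$, $\emptyset\ne R\subseteq B$ and $(m,R)\in W$. Fix a set $V$ of hypotheses.

To test a hypothesis we track two sets $H\subseteq K$. Informally, $H$ holds the states that are plausible if the hypothesis was true, and $K$ holds the states that are plausible at all.

**Definition 8.** The *refined system* $\mathcal S_X$ has hidden states $S$. Its locations are the triples $z=(x,H,K)$ with $x=(m,B)\in X\cup W$ and $H\subseteq K\subseteq B$.

- The *layers* of $z$ are $H$, $K\setminus H$ and $S\setminus K$. Its cells are the intersections of a layer with a cell of $m$.
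- A proper action is available at $z$ if it is allowed at $x$ and $H$ *splits* a cell, that is, $\emptyset\ne H\cap C_i(m)\ne C_i(m)$ for some $i$.
- The successor is $(x\cdot ao,H\cdot ao,K\cdot ao)$, computed in $\mathcal S$. The matrix is $M_{m,ao}$ with all entries between different layers set to zero.

If $\mathcal S$ has rank at most $n$, then $\mathcal S_X$ has strictly larger rank.

A location $z=(x,H,K)$ is *final* in three cases:

- it is *done* if $x\in W$;
- otherwise it *rejects on cell* $i\in I$ if $H\cap C_i(m)=\emptyset$;
- if neither applies, it *confirms* if $(x,K)\in V$.

For a set $U$ of locations of $\mathcal S_X$, define a goal $W^U$ of $\mathcal S_X$. At $z=(x,H,K)$, its legal guesses are the subsets of those $D\subseteq K$ for which
$$(x,\ D\cap H,\ D\cup H)\in U .$$
Let $U(X,V)$ be the least set $U$ that contains the final locations, and contains $z=(x,H,K)$ whenever $(z,K)$ is fast for $W^U$ in $\mathcal S_X$. It is obtained by a finite increasing iteration from the final locations.

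**Definition 9.** The pair $(X,V)$ is a *certificate* if $\mathbf{(1_C)}$ holds at every $x\in X$ and $\mathbf{(2_C)}$ holds for every $(x,R)\in V$.

- $\mathbf{(1_C)}$ For each $\mu\in Z_x$, there are an allowed word $y$ with $x\cdot y\in X$ and a confusion $\mu'\in Z_{x\cdot y}$ such that $\operatorname{supp}\mu'\subseteq(\operatorname{supp}\mu)\cdot y$ and $(x\cdot y,\operatorname{supp}\mu')\in V$.
- $\mathbf{(2_C)}$ Writing $x=(m,B)$, we have $(x,R,B)\in U(X,V)$.

### 3.3 Certified positions are fast (sufficient condition)

**Lemma 10.** *Let $(x,H,K)\in U(X,V)$. There is $\rho<1$ such that, for all large $t$, there exist an allowed policy from $x$ and final locations $(x\cdot y,H_y,K_y)$, for $y\in Y_t$, with*
$$\sum_{y\in Y_t}\Big[(1_HM_y)(S\setminus H_y)+(1_KM_y)(S\setminus K_y)\Big]\le\rho^t ,$$
*where the matrices are those of $\mathcal S$. We call this a* test *of length $t$.*

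*Proof.* We use induction on the iteration that defines $U(X,V)$. At a final location, idle.

Otherwise there are plans in $\mathcal S_X$ with exponentially small error on $1_K$. After enlarging their guesses $D_y$, each triple
$$z_y=\big(x\cdot y,\ D_y\cap(H\cdot y),\ D_y\cup(H\cdot y)\big)$$
was obtained at an earlier iteration. Run such a plan in $\mathcal S$.

A path of hidden states that starts in $H$ stays in the first layer. A path that starts in $K$ and ends outside $H\cdot y$ has stayed in the second layer. Both kinds of path keep their weight in $\mathcal S_X$. Hence the plan's error bounds the mass from $H$ that ends outside $D_y\cap(H\cdot y)$. It also bounds the mass from $K$ that ends outside $D_y\cup(H\cdot y)$.

Spend half of the time on this plan and the rest on a test for $z_y$. As in Lemma 5(2), the total error is exponentially small. ∎

**Lemma 11.** *If $(X,V)$ is a certificate, then $X\subseteq\mathrm{Fast}(W)$.*

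*Proof.* For $x=(m,B)\in X$ and $v$ supported in $B$, put $\Psi(v)=\prod_{i\in I}\|v_i\|^{1/k}$. Admissibility gives
$$e_t(m,v)\le\min_{i\in I}\|v_i\|\le\Psi(v).\tag{2}$$
For a set $Y$ of words leading to $X$, Hölder's inequality gives
$$\sum_{y\in Y}\Psi(vM_y)\le\prod_{i\in I}\Big(\sum_{y\in Y}\|v_iM_y\|\Big)^{1/k}.\tag{3}$$

**Verifying a hypothesis.** Choose one $\rho<1$ that works in Lemma 10 for all the triples in $\mathbf{(2_C)}$. For a large integer $\ell$, put $\varepsilon_j=\rho^{2^j\ell}$.

The *verification* of $(x_0,R_0)\in V$ runs in stages $j=0,1,\dots$. Stage $j$ starts from a hypothesis $(x_j,R_j)$, with $x_j=(m_j,B_j)$, and runs a test of length $2^j\ell$ for $(x_j,R_j,B_j)$. If the outcome is done or rejects, the verification ends. If it confirms, the next stage starts with $R_{j+1}=K_y$.

Let $w$ be any vector supported in $B_0$. Any vector $u$ supported in a set $G$ satisfies $u\le\|u\|1_G$. Applying this at the start of stage $j$ gives two bounds.

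- **(a)** The mass of $w$ that enters stage $j+1$ outside $R_{j+1}$ is at most $\varepsilon_j\|w\|$.
- **(b)** For $j\ge1$, the mass of $w_i$ on the words that reject on cell $i$ in stage $j$ is at most $2\varepsilon_{j-1}\|w_i\|$. For $j=0$ it is at most $\varepsilon_0\|w_i\|$, provided that $w$ is supported in $R_0$.

For (b), all of this mass ends outside $H_y$. The part that entered the stage inside $R_j$ is at most $\varepsilon_j\|w_i\|$, and (a) bounds the rest.

**Attempts.** Let $\mu$ be normalized at $x=(m,B)\in X$. We construct a neighborhood $\Omega$ of $\mu$, a set $N$ of nonempty *restart words* leading to $X$, and constants $\beta<1<\gamma$ and $c_0$. For all $t$, and all $v$ whose normalization $\sum_iv_i/\|v_i\|$ lies in $\Omega$, they will satisfy
$$\sum_{y\in N}\gamma^{|y|}\Psi(vM_y)\le\beta\,\Psi(v),\tag{4}$$
$$e_t(m,v)\le\sum_{y\in N,\ |y|\le t}e_{t-|y|}(m\cdot y,vM_y)+c_0\gamma^{-t}\Psi(v).\tag{5}$$
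Inequality (4) is invariant under rescaling each $v_i$, so we check it for normalized $v$. By (2), inequality (5) holds for any bounded range of $t$ if $c_0$ is large. A word that reaches $W$ contributes no error, since the controller can idle and guess its support.

*Case 1: $\mu\notin Z_x$.* Take an allowed policy and a length $L\ge1$ that violate Definition 7, and let $N=\{y\in Y_L:x\cdot y\in X\}$. By the inequality of arithmetic and geometric means,
$$\sum_{y\in N}\Psi(\mu M_y)\le\frac1k\sum_{i\in I}\sum_{y\in N}\|\mu_iM_y\|\le1 .$$
Equality throughout would make the $k$ maps the same probability distribution. So the left side is less than 1. Continuity gives (4) near $\mu$ for $\gamma$ close to 1. Running the policy for $L$ steps gives (5).

*Case 2: $\mu\in Z_x$.* Take $y_0$ and $\mu'$ from $\mathbf{(1_C)}$. By appending *idle*, assume that $L=|y_0|\ge1$. There is $\alpha>0$ such that $vM_{y_0}\ge\alpha\mu'$ for all normalized $v$ near $\mu$.

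Play for $L$ steps an allowed policy that contains $y_0$. After $y_0$, verify the hypothesis $\operatorname{supp}\mu'$. The restart words are the other words of length $L$ that lead to $X$, together with all rejections. Let $N_0$ contain those of length at most $L+\ell$, and let $N_j$ contain the rejections of stage $j\ge1$. Choose $\ell$ so large that
$$k\varepsilon_0\le\tfrac12\qquad\text{and}\qquad\sum_{j\ge1}k(2\varepsilon_{j-1})^{1/k}\le\tfrac\alpha4 .$$

Since $\mu'$ is a confusion, all $\mu'_i$ induce the same distribution on the words of stage 0, and this distribution is supported on words leading to $X$. By (b), rejection on a given cell has probability at most $\varepsilon_0$. So confirmation has probability at least $1/2$.

It follows that each $v_i$ puts mass at least $\alpha/2$ on the words that confirm in stage 0, and mass at most $1-\alpha/2$ on $N_0$. By (3) and (b),
$$\sum_{y\in N_0}\Psi(vM_y)\le1-\frac\alpha2,\qquad\sum_{y\in N_j}\Psi(vM_y)\le k(2\varepsilon_{j-1})^{1/k}\quad(j\ge1).$$
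Words in $N_j$ have length at most $L+2^{j+1}\ell$. The left side of (4) is therefore bounded by a power series in $\gamma$ that does not depend on $v$. This series converges for $\gamma<\rho^{-1/(4k)}$ and is at most $1-\alpha/4$ at $\gamma=1$. Hence (4) holds for some $1<\gamma<\rho^{-1/(4k)}$.

For (5), let $t\ge L+\ell$, and let $j$ be the last stage that ends by time $t$. Then $2^j\ell\ge(t-L)/4$. On the words that would enter stage $j+1$, idle until time $t$. Guessing $R_{j+1}$ on all of them costs at most $\varepsilon_j\|v\|$, by (a). Guessing instead the support minus the cell that was lightest in $v$ costs at most $\min_i\|v_i\|$. The better option costs at most
$$\big(k\varepsilon_j\max_i\|v_i\|\big)^{1/k}\big(\min_i\|v_i\|\big)^{1-1/k}\le(k\varepsilon_j)^{1/k}\Psi(v)\le k\,\rho^{(t-L)/(4k)}\Psi(v).$$
This proves (5).

**Conclusion.** The normalized vectors form a compact set, so finitely many neighborhoods cover them. Decreasing $\gamma$ preserves (4) and (5). We may thus use the same $\beta,\gamma,c_0$ throughout $X$. Induction on $t$, using (2) when $\Psi(v)=0$, gives
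$$e_t(m,v)\le\frac{c_0}{1-\beta}\,\gamma^{-t}\,\Psi(v).$$
Taking $v=1_B$ proves the lemma. ∎

### 3.4 Steady positions yield certificates (necessary condition)

**Lemma 12.** *Let $W$ be step-closed, and suppose that some steady position is outside $W$. Then there are $I$, a nonempty set $X^*$ of $I$-admissible positions, and a set $V^*$ of hypotheses on $X^*$ with the following property.*

*Let $X\supseteq X^*$ be any set of $I$-admissible positions and $V\supseteq V^*$ any set of hypotheses on $X$. Assume that, for every goal of $\mathcal S_X$, each position is fast or slow. Then, for $(X,V)$, condition $\mathbf{(1_C)}$ holds on $X^*$ and condition $\mathbf{(2_C)}$ holds on $V^*$.*

*Proof.* Choose a steady position $x_0=(m_0,B_0)\notin W$ that meets as few cells as possible, and let $I$ index these cells. The set $I$ is nonempty: the level at $m_0$ is finite, so $(m_0,\emptyset)\in W$.

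Let $\sigma$ be a policy witnessing steadiness. We may assume that it idles after reaching $W$. For words $y$ that follow $\sigma$, write $x_y=(m_y,B_y)=x_0\cdot y$ and $v_y=1_{B_0}M_y$. Thus
$$\sum_{y\in Y_t}\varphi(v_y)\le c_0\rho^t .\tag{6}$$

Let $X^*$ be the set of positions $x_y$ outside $W$. Since $v_y\ge c^{|y|}1_{B_y}$, every position $(m_y,B')$ with $B'\subseteq B_y$ is steady. By the minimal choice of $x_0$, the positions of $X^*$ are $I$-admissible. The policy $\sigma$ is allowed for every $X\supseteq X^*$.

For $x=(m,B)\in X^*$ and $\emptyset\ne R\subseteq B$, define
$$f_t(x,R)=\sum_{y\in Y_t,\ x_y=x}\min\nolimits_Rv_y,\qquad\theta(x,R)=\limsup_{t\to\infty}f_t(x,R)^{1/t}\le1 .$$
Let $V^*$ consist of the pairs with $\theta(x,R)=1$. If $(m,R)\notin W$, then (6) gives $\theta(x,R)\le\rho$. So these pairs are hypotheses.

**Condition $\mathbf{(1_C)}$.** Let $x=x_h\in X^*$ and $\mu\in Z_x$. Follow $\sigma$ after $h$. For each $t$, the numbers $q(y)=\|\mu_iM_y\|$ form a distribution on the continuations $y$ of length $t$ that lead to $X^*$. When $q(y)>0$, the vector $\mu^y=\mu M_y/q(y)$ belongs to $Z_{x\cdot y}$.

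For $x'\in X^*$ and $\mu'\in Z_{x'}$, the set $\{\nu\in Z_{x'}:\nu\ge\mu'/2\}$ is a neighborhood of $\mu'$. By compactness, finitely many of these neighborhoods cover all confusions on $X^*$. So for some $(x',\mu')$, the $q$-probability of the event
$$x\cdot y=x'\quad\text{and}\quad\mu^y\ge\mu'/2$$
does not tend to zero with $t$.

On this event, $v_{hy}\ge c^{|h|}q(y)\mu'/2$. Hence $f_t(x',\operatorname{supp}\mu')$ does not tend to zero, and $(x',\operatorname{supp}\mu')\in V^*$. Any word in the event also satisfies $\operatorname{supp}\mu'\subseteq(\operatorname{supp}\mu)\cdot y$, as required.

**Condition $\mathbf{(2_C)}$.** Let $U=U(X,V)$. Suppose that $(\bar x,R)\in V^*$, with $\bar x=(\bar m,\bar B)$, but $(\bar x,R,\bar B)\notin U$.

Choose $\kappa<1$ larger than $\rho$ and larger than every $\theta(x,K)$ that is less than 1. For $z=(x,H,K)\notin U$, the position $(z,K)$ is not fast for $W^U$, so it is slow. Hence there is $L\ge1$ such that
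$$e_L^{W^U}(z,1_K)\ge n^2\kappa^L\qquad\text{for all }z=(x,H,K)\notin U.\tag{7}$$
For a parameter $b\ge c^{-L}$, define
$$\chi(y)=\max\Big\{\min\big(\min\nolimits_Hv_y,\ b\min\nolimits_Kv_y\big):(x_y,H,K)\notin U\Big\}.$$
This is finite, because $H$ is nonempty outside $U$. We claim that
$$\kappa^L\chi(y)\le\sum_{|y'|=L}\chi(yy')+c^{-L}\sum_{|y'|\le L}\varphi(v_{yy'}),\tag{8}$$
where $y'$ ranges over the continuations of $y$ under $\sigma$.

To prove (8), assume that $\chi=\chi(y)>0$ and let $z=(x_y,H,K)$ attain it. Then $v_y\ge\chi1_H$ and $bv_y\ge\chi1_K$. If $(m_{yy'},H\cdot y')\notin W$ for some $y'$ with $|y'|\le L$, then $\varphi(v_{yy'})\ge c^L\chi$, and (8) holds.

So suppose that all these positions are in $W$. Consider such a $y'$ at which the triple $(x_{yy'},H\cdot y',K\cdot y')$ is neither done nor rejecting. The set $H\cdot y'$ meets every cell indexed by $I$. It also differs from $B_{yy'}$, since $x_{yy'}\notin W$. Therefore it splits a cell, and the action of $\sigma$ is available in $\mathcal S_X$.

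We can thus define a policy of $\mathcal S_X$ from $z$: follow $\sigma$ until the location is done or rejects, and then idle. For a word $y'$ of length $L$ that follows this policy, let $z'=(x',H',K')$ be the location reached. Let $w$ be the vector obtained from $1_K$ in $\mathcal S_X$. It is supported in $K'$ and its entries are at most $n$.

If $z'$ is done or rejects, then $K'$ is a legal guess and $\varphi^{W^U}(w)=0$. Otherwise $y'$ follows $\sigma$ after $y$. Suppose that $\varphi^{W^U}(w)>0$, and let $D$ attain this level. Then $D\subseteq K'$ and $(x',D\cap H',D\cup H')\notin U$. In particular $D\ne\emptyset$, so $\varphi^{W^U}(w)\le n$. Moreover:

- $v_{yy'}\ge\chi w$ on $H'$, because only paths from $H$ contribute to $w$ there;
- $bv_{yy'}\ge\chi w$ everywhere;
- $bv_{yy'}\ge bc^L\chi\ge\chi$ on $H'$.

Using the triple $(x',D\cap H',D\cup H')$ in the definition of $\chi(yy')$ gives
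$$\chi(yy')\ge\chi\cdot\min\big(\varphi^{W^U}(w),1\big)\ge\chi\,\varphi^{W^U}(w)/n .$$
By Lemma 5(1) and (7), these levels sum to at least $n\kappa^L$. This proves (8).

Now put $\Xi_t=\sum_{y\in Y_t}\chi(y)$. By (6) and (8),
$$\Xi_{t+L}\ge\kappa^L\Xi_t-c_1\rho^t,$$
where $c_1$ does not depend on $b$. Since $\theta(\bar x,R)=1$ and $\rho<\kappa$, we can choose $t$ with
$$f_t(\bar x,R)\ge\kappa^t\qquad\text{and}\qquad c_1\kappa^{-L}\sum_{j\ge0}(\rho/\kappa)^{t+jL}\le\tfrac12 .$$
Then choose $b\ge\max(c^{-L},nc^{-t})$. For $y\in Y_t$ with $x_y=\bar x$, we have $b\min_{\bar B}v_y\ge n\ge\min_Rv_y$. The triple $(\bar x,R,\bar B)$ therefore shows that $\Xi_t\ge f_t(\bar x,R)\ge\kappa^t$. The recurrence yields
$$\Xi_{t+jL}\ge\tfrac12\kappa^{t+jL}\qquad\text{for all }j\ge0 .$$

On the other hand, a triple $(x_y,H,K)\notin U$ is not final. So $x_y\in X^*$, $K\ne\emptyset$ and $(x_y,K)\notin V^*$. Hence $\Xi_s\le b\sum_{(x,K)\notin V^*}f_s(x,K)$ for all $s$. By the choice of $\kappa$, this gives $\limsup_s\Xi_s^{1/s}<\kappa$, a contradiction. ∎

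### 3.5 Algorithm

**Theorem 13.** *Let $\mathcal S$ be a system with $n$ hidden states and encoding size $|\mathcal S|$, and let $W_0$ be a goal. Every position is fast or slow for $W_0$, and $\mathrm{Fast}(W_0)$ can be computed in time $|\mathcal S|^{O(n)}2^{O(n^3)}$.*

*Proof.* We use downward induction on the rank. At rank $n+1$ only *idle* is available. Then $\mathrm{Fast}(W_0)=W_0$, and every other position has error at least 1.

For smaller rank, start from $W=W_0$ and repeat the following until $W$ is stable.

1. Replace $W$ by the least step-closed goal containing it.
2. For each nonempty set $I$ that indexes the cells met by some position, start with all $I$-admissible positions as $X$ and all hypotheses as $V$. Repeatedly delete the hypotheses violating $\mathbf{(2_C)}$, and the positions violating $\mathbf{(1_C)}$ together with their hypotheses. This ends with a certificate, possibly empty.
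3. Add to $W$ the positions of these certificates, and close it under subsets.

By Lemmas 5(2) and 11, we always have $W\subseteq\mathrm{Fast}(W_0)$. Suppose that a steady position remains outside $W$ at termination. Lemma 12 applies, by the induction hypothesis for the refined systems. It shows that step 2 never deletes an element of $X^*$ or $V^*$, so step 3 would enlarge $W$.

Hence $W$ contains all steady positions. By Lemma 6, the positions outside $W$ are slow for $W$, and therefore also for $W_0\subseteq W$.

**Effectiveness.** Condition $\mathbf{(2_C)}$ is checked by recursive calls on $\mathcal S_X$. For $\mathbf{(1_C)}$, each equation in (1) has the form $\mu M_yg=0$, where $g$ is one of finitely many real column vectors attached to $x\cdot y$. We compute the span of the vectors $M_yg$ for all $x\in X$ by saturation, keeping a vector only when it increases a dimension. This happens at most $n|X|$ times. Linear programming then determines which sets are supports of confusions. Condition $\mathbf{(1_C)}$ becomes a reachability question in the graph of pairs $(x,\operatorname{supp}\mu)$.

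**Complexity.** The recursion has depth at most $n+1$. Each refinement multiplies the number of locations by at most $4^n$ and introduces no new nonzero matrix entries. So every system encountered has size and number of positions at most $T=|\mathcal S|\,2^{O(n^2)}$. Each call performs $T^{O(1)}$ work and makes $T^{O(1)}$ recursive calls. The total time is $T^{O(n)}$. ∎

**Theorem 14.** *Given a POMDP and a set $G$ of states, let $\varepsilon(t)$ be the least probability of stopping outside $G$, for a controller that must stop within $t$ steps. Either $\varepsilon(t)=O(\rho^t)$ for some $\rho<1$, or $\varepsilon(t)\ge e^{-o(t)}$. Which case holds is decidable in EXPTIME.*

*Proof.* Apply Theorem 13 with one location, one cell, the matrices $M_{ao}(s,s')=\delta(s,a)(o,s')$, and the subsets of $G$ as legal guesses. Randomization does not help at a finite horizon, so $\varepsilon(t)$ is the least error on $1_{\{s_0\}}$. ∎

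If $G$ is absorbing, $1-\varepsilon(t)$ is the optimal probability of reaching $G$ within $t$ steps. With a single observation, it is the best acceptance probability of a probabilistic automaton on words of length at most $t$.

## 4 Exponentially sure parity under parity constraints

**Overview and key lemma.** Fix a POMDP and priority functions $p_1,p_2$. We cut plays into blocks and summarize each block twice: by what may have happened, and by what plausibly happened. Theorem 13 determines which summaries the controller can deliver with exponentially small error. What remains is a finite game.

**Profiles.** The *profile* of a nonempty block is $(s,i_1,i_2,s')$, where $s$ and $s'$ are its first and last states. Here $i_1$ and $i_2$ are the largest priorities, for $p_1$ and $p_2$, among the states entered during the block. Let $\widehat S$ be the set of such tuples and $\mathit{Id}=\{(s,1,1,s):s\in S\}$. Define matrices on $\widehat S$ whose only nonzero entries are
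$$\widehat M_{ao}\Big((s,i_1,i_2,s'),\ \big(s,\max(i_1,p_1(s'')),\max(i_2,p_2(s'')),s''\big)\Big)=\delta(s',a)(o,s'').$$
For a nonempty word $y$, put $u_y=1_{\mathit{Id}}\widehat M_y$ and $P_y=\operatorname{supp}u_y$. Thus $u_y(\tau)$ is the probability of the observations of $y$ and the profile $\tau$, given the first state of $\tau$ and the actions of $y$.

The *block system* has hidden states $\widehat S$, these matrices, and one cell. Its locations are the subsets of $\widehat S$ and an extra location *start*. They track the support from $\mathit{Id}$, so a nonempty word $y$ of proper actions leads from *start* to $P_y$.

**Reports and menus.** A *report* is a pair $(P,R)$ with $R\subseteq P\subseteq\widehat S$. A *menu* $F$ is a set of reports. It defines the goal
$$W^F=\{(P,G):G\subseteq R\text{ for some }(P,R)\in F\},$$
which has no position at *start*. The menu is *achievable* if $(\mathit{start},\mathit{Id})$ is fast for $W^F$. Achievable menus are nonempty, their supersets are achievable, and the full menu is achievable.

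A *thread* of a sequence of reports $(P_j,R_j)_j$ is a sequence of profiles $\tau_j\in P_j$. The first must start in $s_0$, and each other one where its predecessor ends. A thread satisfies $p_1$ or $p_2$ if the corresponding largest priority occurring infinitely often is even. It is *plausible* if $\tau_j\in R_j$ for all but finitely many $j$.

The sequence of reports is *good* if every thread satisfies $p_1$ and every plausible thread satisfies $p_2$. A Büchi automaton with $O(|S|d)$ states recognizes the sequences that are not good. It guesses a thread, the violated objective, the dominant odd priority, and a time after which no larger priority occurs. For $p_2$ it also checks that $\tau_j\in R_j$ from that time on. By (T1), good sequences are recognized by a deterministic parity automaton with an exponential state set $Q$ and polynomially many priorities.

In the *menu game*, the current state is some $q\in Q$. The controller chooses an achievable menu, an opponent picks a report from it, and the automaton reads this report. The controller wins if the automaton accepts.

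**Lemma 15.** *If the controller wins the menu game, then a pure computable strategy satisfies $\mathsf S(p_1)\wedge\mathsf{ES}(p_2)$. If the opponent wins, then no strategy satisfies $\mathsf S(p_1)$ and tolerates rate $0$ for $p_2$.*

### 4.1 From menus to strategies (sufficient condition)

Let $q\mapsto F_q$ be a positional winning strategy. Fix $j_0$ such that all these menus have plans of length $2^{j_0}$.

The strategy $\lambda$ plays rounds $j=j_0,j_0+1,\dots$. In round $j$, at automaton state $q$, it computes and runs an optimal plan of length $2^j$ for $W^{F_q}$ from $(\mathit{start},1_{\mathit{Id}})$, skipping idle steps. The resulting word $y_j$ is nonempty, because no guess is legal at *start*. The strategy enlarges the guess to a report $(P_{y_j},R_j)\in F_q$ and feeds it to the automaton.

The resulting sequence of reports is always good. The block profiles of any consistent play form one of its threads, so $p_1$ holds surely.

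Round $j$ ends by time $2^{j+1}$. Raise an alarm at that time if the true profile of round $j$ is outside $R_j$. Given the past, the round starts in some state $s$, and the alarm probability is at most the error of the plan on $1_{\{(s,1,1,s)\}}\le1_{\mathit{Id}}$. This is $O(\rho^{2^j})$ for a common $\rho<1$.

A consistent play with finitely many alarms has a plausible thread and so satisfies $p_2$. Hence $\lambda$ satisfies $\mathsf{ES}(p_2)$. ∎

### 4.2 From opponents to perturbations (necessary condition)

Fix a positional winning strategy of the opponent, and any strategy $\lambda$ satisfying $\mathsf S(p_1)$. We build a perturbation of rate at most 0 under which $p_2$ has probability zero.

**Weights of words.** Let $\mathit{Ans}_q$ be the set of reports that the opponent picks at $q$ in answer to some achievable menu. Every sequence that takes its next report from $\mathit{Ans}_q$, where $q$ is the current automaton state, is an outcome of his strategy. Such a sequence is not good.

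The complement $F_q$ of $\mathit{Ans}_q$ is not achievable, since otherwise he would pick a report from it. By Theorem 13, $(\mathit{start},\mathit{Id})$ is slow for $W^{F_q}$. For a nonempty word $y$, evaluate the level at location $P_y$ and put
$$\omega_q(y)=\min\big(1,\varphi^{W^{F_q}}(u_y)\big).$$
If $\omega_q(y)>0$, fix a set $R_q(y)$ attaining the level. Then $R_q(y)\subseteq P_y$, and
$$(P_y,R_q(y))\in\mathit{Ans}_q,\qquad u_y(\tau)\ge\omega_q(y)\ \text{ for all }\tau\in R_q(y).\tag{9}$$

Let $\lambda(y\mid h)$ be the product of the probabilities that $\lambda$ gives to the actions of $y$ after the word $h$. There are $\eta_j\ge0$ with $\eta_j\to0$ such that, for all $q$, $h$ and $j\ge1$,
$$\zeta_j(q,h):=\sum_{|y|=j}\lambda(y\mid h)\,\omega_q(y)\ge e^{-\eta_jj}.\tag{10}$$
For pure strategies this follows from slowness and Lemma 5(1). The least errors are positive for small $j$ too, because they are nonincreasing. Over $j$ steps a randomized strategy is a mixture of pure ones, so (10) holds in general.

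**The perturbation.** First draw words $y_1,y_2,\dots$ with $|y_j|=j$. Let $h_j=y_1\cdots y_{j-1}$, and let $q_j$ be the current automaton state. Draw $y_j$ with probability
$$\lambda(y_j\mid h_j)\,\omega_{q_j}(y_j)\,/\,\zeta_j(q_j,h_j),$$
and feed the report $(P_{y_j},R_{q_j}(y_j))$ to the automaton.

By (9), the sequence of reports is not good. Each of its threads is the sequence of profiles of a play consistent with $\lambda$, and so satisfies $p_1$. Therefore some plausible thread violates $p_2$. This is a Borel relation between sequences of words and threads. Use (T3) to select such a thread $(\tau_j)_j$ measurably.

Finally, draw the hidden states of each block independently from the model, conditioned on its word $y_j$ and its profile $\tau_j$. This defines a perturbation $\widetilde{\mathbb P}$ with $\widetilde{\mathbb P}[p_2]=0$.

**Its rate.** Write $\Lambda_t=\widetilde{\mathbb P}[\pi_t]/\mathbb P^\lambda[\pi_t]$. A prefix of length $T=1+\dots+j$ determines the first $j$ words and profiles. The probability of drawing these words and selecting these profiles is at most the probability of drawing the words. Given them, block $l$ has its model probability divided by $u_{y_l}(\tau_l)$. Hence
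$$\Lambda_T\le\prod_{l=1}^{j}\frac{\omega_{q_l}(y_l)}{\zeta_l(q_l,h_l)\,u_{y_l}(\tau_l)} .$$
Almost surely the thread is plausible. By (9) and (10), the $l$-th factor is then at most $e^{\eta_ll}$ for all large $l$. So $\log\Lambda_T\le O(1)+\sum_{l\le j}\eta_ll=o(T)$ at the ends of blocks.

For any other time $t$, let $t^+=t+O(\sqrt t)$ be the next end of a block. Given $\pi_t$, the extensions with $\Lambda_{t^+}<\Lambda_t/t^2$ have conditional $\widetilde{\mathbb P}$-probability at most $t^{-2}$, because their conditional $\mathbb P^\lambda$-probabilities sum to at most 1. By Borel–Cantelli, almost surely $\Lambda_t\le t^2\Lambda_{t^+}$ for all large $t$. Thus $\widetilde{\mathbb P}$ has rate at most 0, which completes the proof of Lemma 15. ∎

### 4.3 Algorithm

**Theorem 16.** *Given a finite POMDP and priority functions $p_1,p_2$, the following are equivalent.*

1. *Some strategy satisfies $\mathsf S(p_1)\wedge\mathsf{ES}(p_2)$.*
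2. *Some pure computable strategy satisfies $\mathsf S(p_1)\wedge\mathsf{ES}(p_2)$.*
3. *Some strategy satisfies $\mathsf S(p_1)$ and tolerates some rate $r>0$ for $p_2$.*
4. *Some strategy satisfies $\mathsf S(p_1)$ and tolerates rate $0$ for $p_2$.*

*Deciding whether they hold is EXPTIME-complete. Hardness holds, and infinite memory may be necessary, even when $p_1$ is trivial.*

*Proof.* The implications $2\Rightarrow1$ and $3\Rightarrow4$ are immediate, and $1\Rightarrow3$ is Lemma 4. By determinacy and Lemma 15, condition 4 implies that the controller wins the menu game, which implies condition 2.

It remains to solve the menu game. The controller can force the next state from $q$ into $Q'\subseteq Q$ exactly when the menu of all reports leading from $q$ into $Q'$ is achievable. The block system has exponential size and polynomially many hidden states. So Theorem 13 decides this in exponential time. By (T2), exponentially many such checks suffice.

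For hardness, let $p_1$ be constant and even. Let $p_2$ be odd on an absorbing set of unsafe states and even elsewhere. Any consistent violation then has a violating prefix of positive probability, so $\mathsf S(p_2)$, $\mathsf{ES}(p_2)$ and $\mathsf{AS}(p_2)$ coincide. Almost-sure safety in POMDPs is EXPTIME-hard [9].

Example 1 requires infinite memory. There, the alarm at time $t$ is that the device is *bad* at time $t$. ∎

## 5 Comparison with almost-sure parity

Exponential sureness implies almost-sure satisfaction. The two existence problems differ on POMDPs in general, since only one of them is decidable. They agree in the following settings.

**Proposition 17.**

1. *In a POMDP, every finite-memory strategy satisfying $\mathsf{AS}(p)$ satisfies $\mathsf{ES}(p)$.*
2. *In a fully observable MDP, some strategy satisfies $\mathsf S(p_1)\wedge\mathsf{AS}(p_2)$ if and only if some strategy satisfies $\mathsf S(p_1)\wedge\mathsf{ES}(p_2)$.*

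*Proof.* (1) The strategy induces a finite Markov chain, whose reachable bottom components have even maximal priorities. Raise an alarm at time $t$ if the last $\lfloor t/2\rfloor$ steps do not visit all states of some bottom component. This has exponentially small probability. A consistent play with finitely many alarms visits exactly the states of one bottom component infinitely often, so it satisfies $p$.

(2) One direction is Lemma 4. For the other, we use the following results of [5, Section 4]. If $\mathsf S(p_1)\wedge\mathsf{AS}(p_2)$ can be satisfied, then a finite-memory strategy $\lambda_0$ ensures $p_1$ surely and almost surely reaches an *ultra-good end-component*. Each such component $C$ has two strategies that stay in $C$ and have the following properties from all its states.

- A finite-memory strategy $\lambda_1$ ensures $p_1$ surely. It almost surely reaches the set $C^{\max}$ of states whose $p_1$-priority is even and exceeds all odd $p_1$-priorities in $C$.
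- Under a memoryless strategy $\lambda_2$, the set of states seen infinitely often is almost surely a fixed set $D\subseteq C$. The maximal priorities of $D$ are even for both functions.

Call $\lambda_0$ until such a component is reached, and then play in rounds. A round starting at time $t$ plays $\lambda_2$ for $t+1$ steps. If it fails to visit all of $D$, call $\lambda_1$ until $C^{\max}$ is reached, and only then start the next round.

A play with a call that never ends satisfies $p_1$. So does a play with infinitely many calls, since it visits $C^{\max}$ infinitely often. In every other play, all late rounds succeed. As $\lambda_2$ never leaves $D$, the set of states seen infinitely often is then $D$, and both objectives hold.

Raise an alarm at time $t$ if the last $\lfloor t/2\rfloor$ steps lie within one unfinished call, or lie within one round and do not visit all of $D$. Given the earlier steps, this is an exponentially unlikely event in one of finitely many finite Markov chains. An endless call, or infinitely many failed rounds, produces infinitely many alarms. Hence $\mathsf{ES}(p_2)$ holds. ∎

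## 6 Conclusion

The two-parity problem of Berthon, Randour and Raskin has a decidable extension to all finite POMDPs, in the same complexity class as sure parity under partial observation. The extension asks the probabilistic guarantee to survive subexponential errors in the model. It agrees with the original problem under full observation, and it admits strategies that need infinite memory and statistical tests.

Several questions remain. We show that some positive rate is tolerated, but do not compute the best one. We do not treat an additional adversarial player, or randomized controllers whose coins are exempt from perturbation. Finally, it would be interesting to know for which speeds slower than exponential the value 1 problem remains decidable.
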